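\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{Optimal Distributional Machine Unlearning\\ via Targeted Data Removal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Erasing a whole domain from a training set is expensive. Distributional unlearning deletes only part of it, so that the refitted model is far from the unwanted distribution and close to the retained one. Existing finite-sample guarantees concern particular selection rules and leave open how much deletion is necessary. For Gaussians with known covariance, we bound the removal--preservation trade-off of \emph{every} rule by an explicit frontier, for every budget and every dimension $d$, with dimension-free error. We then give a polynomial-time rule that attains this frontier asymptotically whenever $d=o(n)$, where $n=n_1+n_2$ and there are $n_1=O(n_2)$ unwanted and $n_2$ retained samples. In all dimensions, its preservation loss is within a factor $1+n_1/(4n_2)+o(1)$ of the optimum, up to the same error. The previous guarantee for selective removal needs a fraction $1-\Theta(\varepsilon^{1/4})$ of the domain to be deleted for preservation loss $\varepsilon$. We show that, as $\varepsilon\to0$, the optimal fraction tends to an explicit constant below one, which behaves as $\sqrt{2\kappa/\ln(1/\kappa)}$ when the divergence $\kappa$ between the domains is small. We also identify this constant for every regular exponential family.
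\end{abstract}

\section{Introduction}

A deletion request may concern an entire domain, such as a class of images or a type of abusive text. The cost of unlearning usually grows with the number of deleted records, so one would like to erase the influence of the domain while deleting few of its samples. \citet{agk} formalized this goal as \emph{distributional unlearning}. Their main theorem analyzes, for univariate Gaussians, the rule that deletes the unwanted samples farthest from the retained mean. For a preservation loss $\varepsilon$, it allows a fraction of order $\varepsilon^{1/4}$ of the domain to be kept, against $\varepsilon^{1/2}$ for random removal.

Both guarantees approach full removal as $\varepsilon\to0$, and neither certifies more than half of the divergence that full removal provides. These limitations could come from the analysis, from the rule, or from the task itself. We therefore ask: \emph{what is the best trade-off between removal and preservation that any rule can reach with a given number of deletions?}

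Our starting point is that the kept samples need not be individually close to the retained mean, because their errors can cancel. We choose the deleted set jointly, so as to steer the refitted mean to a target. The effect of any deletion turns out to be summarized by a point in the plane, and these points are confined to an explicit union of discs.

\textbf{Contributions.}
\begin{itemize}
\item \textit{Lower bound:} We derive a budget-dependent frontier that no selection rule can beat. It holds for all sample sizes and dimensions, with error terms independent of the dimension (Theorem~\ref{th:lower}).
\item \textit{Matching algorithm:} We introduce Targeted Removal and prove a finite-sample guarantee for it (Theorem~\ref{th:upper}). For $n_1=O(n_2)$, it attains the frontier asymptotically if $d\ll n$ or $n_1\ll n_2$, while random removal does so if $d\gg n$. If $d\asymp n_1\asymp n_2$, we determine the optimal preservation loss only up to the factor $1+n_1/(4n_2)$ (Corollary~\ref{cor:opt}).
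\item \textit{Sample complexity:} We find the exact asymptotic deletion budget for $d=o(n)$ (Corollary~\ref{cor:budget}). It stays bounded away from full removal as $\varepsilon\to0$, whereas the budget of the distance-based rule provably does not (Proposition~\ref{prop:base}).
\item \textit{Beyond Gaussians:} We identify the critical deletion fraction for every regular exponential family of fixed dimension (Theorem~\ref{th:exp}).
\end{itemize}

\subsection{Related Work}

\textbf{Distributional unlearning.}
Sample-level methods update a model once the deleted set is given~\citep{guo,bourtoule}, while \citet{agk} study the choice of that set. \citet{pk} recast their framework through hypothesis testing and extend the analysis of random and distance-based removal to $\R^d$. They observe that these guarantees fall short of the population frontier, and call this an information--computation gap. Our results separate the part of the gap that is due to the rules from the part that no deletion rule can avoid. \citet{mohanty} prove that thresholding the likelihood ratio is optimal at the population level when the edited distribution is the truncated mixture itself, and they bound the effect of score errors. We study the maximum likelihood refit from finite samples, as in the theorem of \citet{agk}. There, thresholding attains the optimal budget to first order but carries an avoidable variance term. We know of no earlier finite-sample lower bound over all rules.

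\textbf{Subset selection and trimming.}
Choosing a subsample with prescribed means is the idea of cardinality and profile matching in causal inference~\citep{zubizarreta,cohn}. The means obtainable by trimming a distribution form its zonoid regions, whose Gaussian form and consistency in fixed dimension are classical~\citep{km,dkm}. They account for the first-order terms in our budgets. Sensitivity to worst-case deletions is studied by \citet{broderick} and, using Gaussian comparison, by \citet{azar}.

\textbf{Tools.}
Our target uses the shrinkage of \citet{js}, and our rounding step is the pipage method of \citet{as}. The analysis uses the inequality of \citet{gordon} and the rotation argument of Maurey and Pisier~\citep{pisier}.

\section{Unlearning under a Budget: Definition and Limits}
\label{sec:problem}

\textbf{Problem Statement.}
Let $\cP=\{\cN(\mu,\Sigma):\mu\in\R^d\}$ with $\Sigma\succ0$ known. After whitening, we may take $\Sigma=\Id$. The unwanted and retained distributions $p_1,p_2\in\cP$ have unknown means $\mu_1\ne\mu_2$, and we write
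\[
\Delta=\|\mu_2-\mu_1\|,\qquad \kappa=\KL(p_1\|p_2)=\Delta^2/2 .
\]
We observe samples $x_1,\dots,x_{n_1}$ from $p_1$ and $n_2$ samples from $p_2$, all independent, with averages $\hat\mu_1$ and $\hat\mu_2$. Put $n=n_1+n_2$ and $\pi_i=n_i/n$. For $F\subseteq[n_1]$, let $\hat\mu_F$ be the average of the $n-|F|$ samples left after deleting $(x_i)_{i\in F}$. In particular, $\hat\mu_\emptyset$ is the pooled mean.

A \emph{rule with budget $f\le n_1$} is a measurable, possibly randomized map from the data to a set $F$ with $|F|\le f$. Its output is the maximum likelihood estimate (MLE) $p=\cN(\hat\mu_F,\Id)$. A rule is \emph{invariant} if $F$ is unchanged when one rigid motion is applied to all samples.

\begin{definition}[\citealp{agk}]
The distribution $p$ achieves $(\alpha,\varepsilon)$-distributional unlearning if $\KL(p_1\|p)\ge\alpha$ (removal) and $\KL(p_2\|p)\le\varepsilon$ (preservation).
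\end{definition}

Throughout, $C$ denotes an absolute constant whose value may change. For $\delta\in(0,1)$ we set
\[
L=\ln(4/\delta),\qquad \eta_1=\sqrt{L/\min\{n_1,n_2\}},\qquad \eta_2=\sqrt{L/n_2}.
\]
All proofs are in Appendix~\ref{app}.

\textbf{Removal-Preservation Trade-off.}
A deletion displaces the pooled mean. We describe the displacement by a point $z\in\R^2$, whose coordinates are its component along $\hat\mu_2-\hat\mu_1$ and the length of its orthogonal part. Define
\[
s^2=\frac d{n_1}+\frac d{n_2},\qquad D=\sqrt{\Delta^2+s^2},\qquad A=\frac{\Delta^2}{D}.
\]
Here $D$ is the typical length of $\hat\mu_2-\hat\mu_1$, and $A$ is the typical projection of $\mu_2-\mu_1$ on that direction. The two true means are represented by $o_1=(-\pi_2A,0)$ and $o_2=(\pi_1A,0)$. The removal and preservation levels of $z$ are
\begin{align*}
\alpha(z)&=\tfrac12\bigl(\|z-o_1\|^2+B_1^2\bigr), & B_1^2&=\frac dn+\frac{\pi_2^2\Delta^2s^2}{D^2},\\
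\varepsilon(z)&=\tfrac12\bigl(\|z-o_2\|^2+B_2^2\bigr), & B_2^2&=\frac dn+\frac{\pi_1^2\Delta^2s^2}{D^2}.
\end{align*}
Let $\varphi$ and $\Phi$ be the standard normal density and CDF, and let $I=\varphi\circ\Phi^{-1}$, with $I(0)=I(1)=0$. For $0\le j\le n_1$, set
\[
a_j=\frac{j\pi_2D}{n-j},\qquad b_j=\frac1{n-j}\sqrt{\frac{d\,j(n_1-j)}{n_1}},\qquad r_j=\frac{n_1I(j/n_1)}{n-j},
\]
and let $\cD_f$ be the union, over $0\le j\le f$, of the closed discs with center $(a_j,b_j)$ and radius $r_j$.

\begin{theorem}[Budgeted Frontier]
\label{th:lower}
Fix $\kappa>0$, $\delta\in(0,1)$, and any rule with budget $f$, which may depend on $\kappa$. There exist $p_1,p_2\in\cP$ with $\KL(p_1\|p_2)=\kappa$ such that, with probability at least $1-\delta$, some $z\in\cD_f$ satisfies
\begin{equation}
\label{eq:approx}
\Bigl|\sqrt{\KL(p_1\|p)}-\sqrt{\alpha(z)}\Bigr|\le C\eta_1,\qquad
\Bigl|\sqrt{\KL(p_2\|p)}-\sqrt{\varepsilon(z)}\Bigr|\le C\eta_2 .
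\end{equation}
If the rule is invariant, this holds for every pair with divergence $\kappa$.
\end{theorem}

Up to these errors, no rule improves on the Pareto frontier of $\{(\alpha(z),\varepsilon(z)):z\in\cD_f\}$, whatever its running time. For $\lambda\ge0$, the distance from $o_2+(\lambda,0)$ to $\cD_f$ is
\begin{equation}
\label{eq:G}
G_\lambda=\min_{0\le j\le f}\Bigl(\sqrt{(\pi_1A+\lambda-a_j)^2+b_j^2}-r_j\Bigr)_+ .
\end{equation}
The smallest preservation level on the frontier is therefore
\[
\varepsilon^\star_f=\tfrac12\bigl(G_0^2+B_2^2\bigr).
\]
The first term is the cost of a limited budget, and the second is the cost of not knowing the means. Note that $B_2^2=\frac d{n_2}(1-\pi_1s^2/D^2)$ is smaller than $d/n_2$, the mean squared error of full removal. When the domains are close, the unwanted samples carry information about $\mu_2$.

\section{Algorithms and Sample Complexity}
\label{sec:alg}

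We first place the existing rules relative to the frontier, and then give a rule that reaches it. Table~\ref{tab:rates} summarizes the resulting budgets.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Removal Method} & \textbf{Dimension} & \textbf{Deleted Fraction $f/n_1$}\\
\midrule
Random & $d=o(n)$ & $1-\Theta(\varepsilon^{1/2})$\\
Distance-based, guarantee of \citet{agk} & $d=1$ & $1-\Theta(\varepsilon^{1/4})$\\
Distance-based, exact order (Prop.~\ref{prop:base}) & $d$ fixed & $1-\Theta(\varepsilon^{d/(2d+4)})$\\
\midrule
Targeted, and optimum over all subsets (Cor.~\ref{cor:budget}) & $d=o(n)$ & $\beta_0(\kappa)-\Theta(\varepsilon^{1/2})$\\
\bottomrule
\end{tabular}
\caption{Budget for a small preservation loss $\varepsilon$, in the limit $n\to\infty$ with $\kappa$ and $n_2/n_1$ fixed. The constant $\beta_0(\kappa)<1$ is defined in~\eqref{eq:beta0}.}
\label{tab:rates}
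\end{table}

\subsection{Random and Score-Based Removal}

\emph{Random removal} deletes a uniformly random set of a given size. \emph{Distance-based removal} deletes the samples with the largest $\|x_i-\hat\mu_2\|$. \emph{Likelihood-ratio removal} deletes those with the largest $\langle x_i,\hat\mu_1-\hat\mu_2\rangle$.

\begin{proposition}[Baselines]
\label{prop:base}
Let $p_1,p_2\in\cP$ and $\delta\in(0,1)$.
\begin{enumerate}[label=(\roman*),nosep]
\item With $j$ deletions, \eqref{eq:approx} holds with probability at least $1-\delta$ at $z=(a_j,b_j)$ for random removal, and at $z=(a_j+r_j,b_j)$ for likelihood-ratio removal.
\item Fix $d$ and $\kappa$, and let $n\to\infty$ with $n_2/n_1\to c\in(0,\infty)$. If distance-based removal keeps a limiting fraction $q\in(0,1)$ of the unwanted samples, then $\KL(p_2\|p)$ converges in probability to a limit in $[c_1q^{2+4/d},c_2q^{2+4/d}]$, where $c_1,c_2>0$ depend only on $d,\kappa,c$.
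\end{enumerate}
\end{proposition}

Distance-based removal thus has a positive bias at every deleted fraction below one, and its exponent approaches that of random removal as $d$ grows. Likelihood-ratio removal moves the mean in the right direction. However, it keeps all the orthogonal noise $b_j^2$ of random removal, which has the same order as $B_2^2$ when $j$, $n_1-j$ and $n_2$ are comparable.

\subsection{Targeted Removal}

Our rule treats the bias and the orthogonal noise together. Its parameter $\lambda\ge0$ trades preservation for additional removal. For deletion weights $w$ in $W_j=\{w\in[0,1]^{n_1}:\sum_iw_i=j\}$, write $\hat\mu(w)=(n\hat\mu_\emptyset-\sum_iw_ix_i)/(n-j)$. Let $\diam=\max_{i,l}\|x_i-x_l\|$.

\medskip\noindent
\textbf{Algorithm (Targeted Removal).}
\begin{enumerate}[nosep]
\item Compute $\hat D=\|\hat\mu_2-\hat\mu_1\|$, $e=(\hat\mu_2-\hat\mu_1)/\hat D$ and $\hat A=(\hat D-s^2/\hat D)_+$. Set the target $m=\hat\mu_\emptyset+(\pi_1\hat A+\lambda)e$.
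\item For each $0\le j\le f$, find the lexicographically smallest minimizer $w$ of $\|\hat\mu(w)-m\|^2$ over $W_j$.
\item Round each $w$ as follows. While it has fractional coordinates, transfer weight between the first two of them until one reaches $0$ or $1$. Of the two directions, take the one ending at the smaller value of
\[
\Psi(w)=\|\hat\mu(w)-m\|^2+\frac{\diam^2}{2(n-j)^2}\sum_iw_i(1-w_i).
\]
\item Among the $f+1$ resulting sets, delete the set $F$ minimizing $\|\hat\mu_F-m\|$, and refit by MLE.
\end{enumerate}
\medskip

Ties are broken by index, so the rule is invariant. It solves polynomially many convex quadratic and linear programs, and it does not use $\kappa$. The cost of rounding is measured by
\[
\zeta=\frac12\Bigl(1+2\sqrt{\frac{\ln(2n_1/\delta)}d}\Bigr)\min\Bigl\{\sqrt{\frac{n_1}{n_2}},\ \frac{\sqrt{(d+1)n}}{n_2}\Bigr\}.
\]

\begin{theorem}[Targeted Removal]
\label{th:upper}
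Let $p_1,p_2\in\cP$, $\delta\in(0,1)$ and $\lambda\ge0$, and put $\tilde G_\lambda=\sqrt{G_\lambda^2+\zeta^2d/n}$. With probability at least $1-\delta$, Targeted Removal with budget $f$ satisfies
\begin{align*}
\sqrt{2\KL(p_1\|p)}&\ge\sqrt{(A+\lambda-\tilde G_\lambda)_+^2+B_1^2}-C\eta_1,\\
\sqrt{2\KL(p_2\|p)}&\le\sqrt{(\lambda+\tilde G_\lambda)^2+B_2^2}+C\eta_2 .
\end{align*}
In particular, if $\lambda=0$ and $\ln n_1\le n_2$, then on the same event
\begin{equation}
\label{eq:simple}
\Delta-\sqrt{2\KL(p_1\|p)}\ \le\ \sqrt{2\KL(p_2\|p)}\ \le\ \frac{\bigl((n_1-f)\Delta-n_1I(f/n_1)\bigr)_+}{n-f}+C\sqrt{\frac{d+L}{n_2}} .
\end{equation}
\end{theorem}

To compare with \citet{agk}, take $d=1$ and $q=1-f/n_1$. The leading term of their bound on $\sqrt{2\KL(p_2\|p)}$ is $\sqrt2\,\frac{n_1-f}{n_2}Q$, where $Q$ is at least the $q$-quantile of $|\cN(\Delta,1)|$. Ours is $\frac{n_1-f}{n-f}(\Delta-I(q)/q)_+$. This is never larger, because $\Delta-I(q)/q$ is the mean of $\cN(\Delta,1)$ below its $q$-quantile. Moreover, our leading term is \emph{zero} once $f\ge\beta_0n_1$, where $\beta_0=\beta_0(\kappa)\in(0,1)$ is the unique solution of
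\begin{equation}
\label{eq:beta0}
\frac{I(\beta_0)}{1-\beta_0}=\sqrt{2\kappa}.
\end{equation}
Indeed, the left side is the normal hazard rate at $\Phi^{-1}(\beta_0)$, which increases from $0$ to $\infty$. Since $I(\beta)\sim\beta\sqrt{2\ln(1/\beta)}$ as $\beta\to0$, we have $\beta_0\sim\sqrt{2\kappa/\ln(1/\kappa)}$ as $\kappa\to0$.

We next compare Theorems~\ref{th:lower} and~\ref{th:upper}.

\begin{corollary}[Optimality]
\label{cor:opt}
Fix $\kappa$, $f$ and $\delta$. Each guarantee below holds with probability at least $1-\delta$ for every pair with divergence $\kappa$.
\begin{enumerate}[label=(\roman*)]
\item Targeted Removal with $\lambda=0$ satisfies $\sqrt{\KL(p_2\|p)}\le\sqrt{(1+\zeta^2)\,\varepsilon_f^\star}+C\eta_2$.
\item Suppose that some rule with budget $f$ achieves $(\alpha,\varepsilon)$-distributional unlearning with probability greater than $\delta$ for every such pair. Then, for some $\lambda\ge0$ that may depend on $\kappa$, Targeted Removal with the same budget satisfies
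\[
\sqrt{\KL(p_1\|p)}\ge(1-4\sqrt\zeta)\sqrt\alpha-C\eta_1,\qquad
\sqrt{\KL(p_2\|p)}\le(1+2\zeta)(\sqrt\varepsilon+C\eta_2).
\]
\item Under the same hypothesis, random removal of some number $j\le f$ of samples satisfies the bounds of (ii) with both $4\sqrt\zeta$ and $2\zeta$ replaced by $\frac{n_1}{n_2}\sqrt{n/d}$.
\end{enumerate}
\end{corollary}

Suppose that $n\to\infty$ with $n_1=O(n_2)$ and $\delta\ge1/n$. If $d=o(n)$ or $n_1=o(n_2)$, then $\zeta\to0$, and Targeted Removal attains the whole frontier. If $d/n\to\infty$, random removal attains it, so selection brings no relative gain. In every case $\zeta^2\le n_1/(4n_2)+o(1)$.

\begin{corollary}[Exact Deletion Budget]
\label{cor:budget}
Fix $\kappa,\alpha,\varepsilon>0$ with $\sqrt\alpha<\sqrt\kappa+\sqrt\varepsilon$. Let $n\to\infty$ with $d=o(n)$, $n_2/n_1\to c\in(0,\infty)$ and $f/n_1\to\beta$, along any sequence of pairs with divergence $\kappa$. Define
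\[
\Lambda(t)=\frac{(1-t)\Delta-I(t)}{1-t+c},\qquad \Lambda^\star=\min\bigl\{\sqrt{2\varepsilon},\ \Delta-\sqrt{2\alpha}\bigr\}.
\]
If $\min_{[0,\beta]}\Lambda<\Lambda^\star$, then Targeted Removal with a suitable $\lambda$ achieves $(\alpha,\varepsilon)$-distributional unlearning with probability tending to one. If $\min_{[0,\beta]}\Lambda>\Lambda^\star$, then with probability tending to one no set of at most $f$ deletions achieves it.
\end{corollary}

The condition on $(\alpha,\varepsilon)$ describes the interior of the population-feasible region of \citet{agk}. The negative statement also covers sets chosen with knowledge of $\mu_1$ and $\mu_2$. The numerator of $\Lambda$ is strictly convex and vanishes at $\beta_0$ and at $1$. Hence $\Lambda'(\beta_0)<0$, which gives the last row of Table~\ref{tab:rates}.

\subsection{Exponential Families}

In an exponential family with sufficient statistic $T$, the MLE depends only on the average of $T$. We can therefore run Steps 2--4 on the values of $T$, taking as target $m$ the average of $T$ over the retained samples. This covers, for example, Gaussians with unknown and unequal covariances.

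\begin{theorem}[Critical Fraction]
\label{th:exp}
Let $p_1,p_2$ be fixed members of a regular minimal exponential family with statistic $T\in\R^d$. Then
\[
q^\star\coloneqq\min_{u\in\R^d}\E_{p_1}\bigl(1+\langle u,T-\E_{p_2}T\rangle\bigr)_+
\]
is positive. Let $n\to\infty$ with $n_2/n_1\to c\in(0,\infty)$ and $f/n_1\to\beta$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\beta>1-q^\star$, the rule above gives $\KL(p_2\|p)=O_P(1/n)$ and $\KL(p_1\|p)\to\KL(p_1\|p_2)$ in probability.
\item If $\beta<1-q^\star$, there is $\varepsilon_0>0$ such that, with probability tending to one, every MLE obtained after at most $f$ deletions has $\KL(p_2\|p)\ge\varepsilon_0$.
\end{enumerate}
\end{theorem}

The number $q^\star$ is the dual form of the zonoid depth of $\E_{p_2}T$ under $p_1$. The proof combines the linear program of \citet{dkm} with our rounding bound.

\section{Numerical Illustration}

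Table~\ref{tab:num} evaluates the limiting formulas in the low-divergence synthetic setting of \citet{agk}, where $d=1$, $\Delta=0.5$ and $n_1=n_2$. The entries are computed from the formulas and are not simulations. Distance-based removal is competitive at a loose tolerance, but the gap widens quickly as the tolerance tightens. For well-separated domains the lower bound dominates the picture: at $\Delta=2.5$ we have $\beta_0\approx0.98$, so no rule saves much at small $\varepsilon$.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
\textbf{Removal Method} & $\varepsilon=10^{-2}$ & $\varepsilon=10^{-4}$ & $\varepsilon=10^{-6}$ & $\varepsilon\to0$\\
\midrule
Random & 61 & 97 & 99.7 & 100\\
Distance-based & 14 & 62 & 83 & 100\\
Targeted (optimal) & \textbf{10} & \textbf{28} & \textbf{30} & \textbf{30}\\
\bottomrule
\end{tabular}
\caption{Deletion budget (\% of $n_1$) needed for $\KL(p_2\|p)\le\varepsilon$ as $n\to\infty$.}
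\label{tab:num}
\end{table}

\section{Conclusion and Future Work}

We bounded the trade-off available to any deletion rule for Gaussian data and showed when efficient rules attain the bound. Deleting a fixed fraction of the domain, strictly below one, suffices for vanishing preservation loss. Two questions remain open.

\textbf{Proportional dimension.} When $d\asymp n_1\asymp n_2$, our preservation bounds differ by a constant factor, asymptotically at most $5/4$ for $n_1\le n_2$. Choosing the best subset is then a random binary least-squares problem, and we do not claim that the discs are exact.

\textbf{Model assumptions.} The finite-sample frontier requires Gaussian data with known covariance. Theorem~\ref{th:exp} relaxes this only for the critical fraction and in fixed dimension. A frontier for growing dimension with unknown covariance would be the natural next step.

\appendix
\section{Proofs}
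\label{app}

Replacing $\delta$ by a fixed fraction of $\delta$ changes $L$ by at most a constant factor. We use this without comment when intersecting a bounded number of events. We write $R_1(z)=\sqrt{2\alpha(z)}$ and $R_2(z)=\sqrt{2\varepsilon(z)}$. Both functions are $1$-Lipschitz and at least $\sqrt{d/n}$. Recall also that $\sqrt{2\KL(p_i\|p)}=\|\hat\mu_F-\mu_i\|$.

\subsection{Gaussian Tools}

We use three standard results; see \citet{vershynin} for the first two.

\paragraph{Concentration.} If $H$ is a $K$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(H-\E H>t)\le e^{-t^2/(2K^2)}$ for $t\ge0$, and $\operatorname{Var}H\le K^2$. Hence, for fixed $y$ and $h\sim\cN(0,\Id_d)$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:norm}
\Bigl|\|y+\sigma h\|-\sqrt{\|y\|^2+\sigma^2d}\Bigr|\le C\sigma\sqrt L .
\end{equation}
For $y=0$, the same bound holds if $h$ has dimension $d-1$.

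\paragraph{Dudley's inequality.} If $Z_0=0$ and $\mathbb P(|Z_k-Z_l|>t)\le2e^{-t^2/(2|k-l|)}$ for all $k\neq l$ and $t\ge0$, then $\E\max_{k\le K}|Z_k|\le C\sqrt K$.

\paragraph{Gordon's inequality.} Let $(V_{ij})$ and $(V'_{ij})$ be finite centered Gaussian arrays with $\E V_{ij}V_{kl}\ge\E V'_{ij}V'_{kl}$, with equality whenever $i=k$. Then, for all constants $\psi_{ij}$, we have $\E\max_i\min_j(V_{ij}+\psi_{ij})\le\E\max_i\min_j(V'_{ij}+\psi_{ij})$ \citep{gordon}.

\begin{lemma}
\label{lem:compare}
Let $a$ range over a compact metric space and $u$ over a Euclidean unit sphere. Let $w_a$ and $\psi(a,u)$ be continuous, with $\|w_a\|\le\nu$. Let the matrix $X$ and the vectors $g,h$ have independent standard normal entries. If $\mathrm{Op}$ is any of $\max_a\max_u$, $\max_a\min_u$ or $\max_u\min_a$, then
\[
\E\,\mathrm{Op}\bigl[w_a^\top Xu+\psi(a,u)\bigr]\le\E\,\mathrm{Op}\bigl[\langle g,w_a\rangle+\|w_a\|\langle h,u\rangle+\psi(a,u)\bigr]+\nu .
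\]
\end{lemma}

\begin{proof}
Add $\gamma\|w_a\|$ to the left process, with $\gamma$ an independent standard normal. This changes the expectation by at most $\nu$. The covariance of the left process now exceeds that of the right one by
\[
(1-\langle u,u'\rangle)\bigl(\|w_a\|\|w_{a'}\|-\langle w_a,w_{a'}\rangle\bigr)\ge0,
\]
which vanishes if $a=a'$ or $u=u'$. Apply Gordon's inequality on finite nets and pass to the limit. For $\max_a\max_u$, use rows of length one.
\end{proof}

\subsection{Reachable Means}

Put $\theta=\mu_2-\mu_1$, $\hat\theta=\hat\mu_2-\hat\mu_1=\hat De$ and $\tau^2=1/n_1+1/n_2$. Then $\hat\theta\sim\cN(\theta,\tau^2\Id)$, $s=\tau\sqrt d$, and
\begin{equation}
\label{eq:tau}
\frac1n+\pi_1^2\tau^2=\frac1{n_2},\qquad\frac1n+\pi_2^2\tau^2=\frac1{n_1}.
\end{equation}
The superscript $\perp$ denotes the component orthogonal to $e$. Define
\[
v_F=\hat\mu_F-\hat\mu_\emptyset,\qquad z_F=\bigl(\langle v_F,e\rangle,\|v_F^\perp\|\bigr).
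\]
Let $X$ be the matrix with rows $\mu_1-x_i$. For $|F|=j$, set $\omega_F=(\mathbf 1_F-\frac j{n_1}\mathbf 1)/(n-j)$ and $u_F=X^\top\omega_F$. Since $v_F=\frac1{n-j}\sum_{i\in F}(\hat\mu_\emptyset-x_i)$ and $\hat\mu_\emptyset-\hat\mu_1=\pi_2\hat\theta$, we have
\begin{equation}
\label{eq:decomp}
v_F=\frac{j\pi_2}{n-j}\,\hat\theta+u_F,\qquad\text{where}\quad\frac{j\pi_2}{n-j}=\pi_1-\frac{n_1-j}{n-j}\in[0,\pi_1].
\end{equation}
The vectors $u_F$ depend only on the residuals $x_i-\hat\mu_1$, so they are jointly independent of $(\hat\mu_1,\hat\mu_2)$. When studying them, we may therefore treat $e$ as fixed and $X$ as a standard Gaussian matrix. Applying the AM--GM inequality to $n_1(n-j)=jn_2+(n_1-j)n$ gives
\begin{equation}
\label{eq:nu}
\|\omega_F\|=\frac{b_j}{\sqrt d}\le\nu\coloneqq\frac12\sqrt{\frac{n_1}{nn_2}}\le\frac1{2\sqrt{n_2}} .
\end{equation}

\begin{lemma}
\label{lem:angle}
With probability at least $1-\delta$, each of $|\hat D-D|$, $|\langle\theta,e\rangle-A|$ and $\bigl|\|\theta^\perp\|-\Delta s/D\bigr|$ is at most $C\tau\sqrt L$. On this event, $\|v_F-a_{|F|}e-u_F\|\le C\eta_2$ for all $F$.
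\end{lemma}

\begin{proof}
Let $P\in\R^2$ consist of the component of $\hat\theta$ along $\theta$ and the length of its component orthogonal to $\theta$. Let $P_0=(\Delta,s)$. By concentration, $\|P-P_0\|\le C\tau\sqrt L$ with probability at least $1-\delta$. Now $\|P\|=\hat D$ and $\|P_0\|=D\ge\Delta$, while
\[
\bigl(\langle\theta,e\rangle,\|\theta^\perp\|\bigr)=\Delta P/\|P\|,\qquad (A,\Delta s/D)=\Delta P_0/\|P_0\|.
\]
The first claim follows from $\bigl\|P/\|P\|-P_0/\|P_0\|\bigr\|\le2\|P-P_0\|/\|P_0\|$. The second follows from~\eqref{eq:decomp}, since $\pi_1\tau\le n_2^{-1/2}$ by~\eqref{eq:tau}.
\end{proof}

For $g\in\R^{n_1}$ with average $\bar g$, define
\[
S_j(g)=\max_{|F|=j}\sum_{i\in F}(g_i-\bar g),\qquad\Gamma(g)=\max_{F\subseteq[n_1]}\bigl(\langle g,\omega_F\rangle-r_{|F|}\bigr).
\]

\begin{lemma}
\label{lem:order}
We have $I(q)\ge q(1-q)$ on $[0,1]$. For standard Gaussian $g$,
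\[
n_1I(j/n_1)-1\le\E S_j(g)\le n_1I(j/n_1),\qquad\E\Gamma(g)\le C/\sqrt{n_2}.
\]
\end{lemma}

\begin{proof}
Comparing the Gaussian measures of a centered square and its inscribed disc gives $(2\Phi(t)-1)^2\ge1-e^{-t^2/2}$. With $q=\Phi(t)$, this reads $4q(1-q)\le\sqrt{2\pi}\,I(q)$, which proves the first claim.

The bounds on $\E S_j$ are trivial for $j\in\{0,n_1\}$. Otherwise, let $q=j/n_1$ and let $Y$ be the $j$-th largest of $g_2,\dots,g_{n_1}$. By symmetry,
\[
\E S_j=n_1\E[g_1\mathbf 1\{g_1>Y\}]=n_1\E\varphi(Y)=n_1\E I(U),
\]
where $U=1-\Phi(Y)\sim\mathrm{Beta}(j,n_1-j)$ has mean $q$ and variance $q(1-q)/(n_1+1)$. Since $I''=-1/I$, Taylor's formula and the first claim give
\[
0\le I(q)+I'(q)(U-q)-I(U)\le\int_q^U\frac{U-t}{t(1-t)}\,dt\le\frac{(U-q)^2}{q(1-q)} .
\]
The last step bounds the KL divergence between two Bernoulli laws by their $\chi^2$ divergence. Taking expectations proves both bounds.

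Finally, let $Z_k=S_{n_1-k}-\E S_{n_1-k}$, so that $Z_0=0$. The difference $S_j-S_l$ is, up to sign, a sum of $|j-l|$ order statistics of the centered vector. Centering and sorting are $1$-Lipschitz, so this difference is $\sqrt{|j-l|}$-Lipschitz and Dudley's inequality applies. The upper bound on $\E S_j$ gives $\Gamma\le\max_k|Z_k|/(n_2+k)$. Grouping the indices with $2^ln_2\le n_2+k<2^{l+1}n_2$, we obtain
\[
\E\Gamma\le\sum_{l\ge0}\frac{C\sqrt{2^{l+1}n_2}}{2^ln_2}\le\frac C{\sqrt{n_2}}.\qedhere
\]
\end{proof}

The next two lemmas give an outer bound on the reachable means and an inner bound on their convex hull, with the same radius $r_j$.

\begin{lemma}[Outer bound]
\label{lem:outer}
With probability at least $1-\delta$, simultaneously for all $F\subseteq[n_1]$,
\[
\bigl\|\bigl(\langle u_F,e\rangle,\ \|u_F^\perp\|-b_{|F|}\bigr)\bigr\|\le r_{|F|}+C\eta_2 .
\]
\end{lemma}

\begin{proof}
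Let $g=Xe$. If $d=1$, the left side minus $r_{|F|}$ is at most $\max\{\Gamma(g),\Gamma(-g)\}+\nu$. As $\Gamma$ is $\nu$-Lipschitz, Lemma~\ref{lem:order} and concentration give the claim.

Let $d\ge2$, and let $X'$ contain the coordinates of the rows of $X$ in an orthonormal basis of $e^\perp$. It is independent of $g$. We must bound the maximum, over $F$ and $t\in[0,2\pi]$, of
\[
\cos t\,\langle g,\omega_F\rangle+\sin t\,\bigl(\|X'^\top\omega_F\|-b_{|F|}\bigr)-r_{|F|}.
\]
Let $M_+$ and $M_-$ be the maxima restricted to $\sin t\ge0$ and to $\sin t\le0$. The term $\sin t\,\|X'^\top\omega_F\|$ is the maximum of $(\sin t\,\omega_F)^\top X'u$ over unit vectors $u$ in the first case, and the minimum in the second. Condition on $g$ and apply Lemma~\ref{lem:compare} with $a=(F,t)$ and $w_a=\sin t\,\omega_F$. Write $g',h$ for the new Gaussian vectors and $g_t=g\cos t+g'\sin t$. In both cases,
\begin{align*}
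\E M_\pm&\le\nu+\E\max_{F,t}\Bigl[\langle g_t,\omega_F\rangle+\sin t\,\|\omega_F\|\bigl(\|h\|-\sqrt d\bigr)-r_{|F|}\Bigr]\\
&\le C\nu+\E\max_t\Gamma(g_t),
\end{align*}
since $h$ has dimension $d-1$ and so $\E\bigl|\|h\|-\sqrt d\bigr|\le C$.

The function $t\mapsto\Gamma(g_t)$ is Lipschitz. Wherever it is differentiable, its derivative is $\langle\dot g_t,\omega_F\rangle$, where $F$ is the first maximizer in $\Gamma(g_t)$. For fixed $t$, the vector $\dot g_t$ is standard Gaussian and independent of $g_t$, so this inner product has expected absolute value at most $\nu$. Integrating over $t$ yields
\[
\E\max_t\Gamma(g_t)\le\E\Gamma(g)+2\pi\nu\le C/\sqrt{n_2}.
\]
Finally, $M_+$ and $M_-$ are $\nu$-Lipschitz functions of $X$, and concentration completes the proof.
\end{proof}

\begin{lemma}[Inner bound]
\label{lem:inner}
For fixed $j$ and $y\in\R^d$, with probability at least $1-\delta$,
\[
\dist\bigl(y,\conv\{u_F:|F|=j\}\bigr)\le\Bigl(\sqrt{\|y\|^2+b_j^2}-r_j\Bigr)_++C\eta_2 .
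\]
\end{lemma}

\begin{proof}
By convex separation, the distance is the positive part of
\[
N=\max_{\|u\|=1}\min_{|F|=j}\langle y-X^\top\omega_F,u\rangle .
\]
Apply Lemma~\ref{lem:compare} to the vectors $-\omega_F$, which all have norm $b_j/\sqrt d$. Together with Lemma~\ref{lem:order}, it gives
\[
\E N\le\E\Bigl\|y+\frac{b_j}{\sqrt d}h\Bigr\|-\frac{\E S_j}{n-j}+\nu\le\sqrt{\|y\|^2+b_j^2}-r_j+\frac1{n_2}+\nu .
\]
The claim follows because $N$ is $\nu$-Lipschitz in $X$.
\end{proof}

\subsection{Budgeted Frontier}

We now show that $z_F$ determines both divergences. The reason is that a rule has no information about the direction of $\theta^\perp$.

\begin{lemma}
\label{lem:pyth}
There is a prior on pairs $(\mu_1,\mu_2)$ at distance $\Delta$ under which, for every rule, with probability at least $1-\delta$,
\[
\bigl|\|\hat\mu_F-\mu_i\|-R_i(z_F)\bigr|\le C\eta_i,\qquad i=1,2.
\]
For an invariant rule, this holds for every fixed pair at distance $\Delta$.
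\end{lemma}

\begin{proof}
Draw $\theta$ uniformly on the sphere of radius $\Delta$, and independently draw $\bar\mu=\pi_1\mu_1+\pi_2\mu_2$ from $\cN(0,M\,\Id)$. Then $\hat\mu_\emptyset=\bar\mu+\xi$ with $\xi\sim\cN(0,\Id/n)$, and
\begin{equation}
\label{eq:errors}
\hat\mu_F-\mu_1=v_F+\xi+\pi_2\theta,\qquad\hat\mu_F-\mu_2=v_F+\xi-\pi_1\theta .
\end{equation}
Let $Y$ collect the residuals within both samples and the random seed of the rule. The four objects $\bar\mu$, $\xi$, $(\theta,\hat\theta)$ and $Y$ are independent, and $v_F$ is a function of $\mathcal O=(\hat\mu_\emptyset,\hat\theta,Y)$.

The laws of $(\bar\mu+\xi,\xi)$ and $(\bar\mu,\xi)$ are within total variation distance $\E\|\xi\|/\sqrt M$. Choose $M$ so that this is at most $\delta/2$. At a cost of $\delta/2$ in probability, we may then analyze the right sides of~\eqref{eq:errors} with $\hat\mu_\emptyset$, $\xi$, $(\theta,\hat\theta)$ and $Y$ independent.

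Given $\mathcal O$, the vector $\theta$ has density proportional to $\exp(\langle\theta,\hat\theta\rangle/\tau^2)$ on the sphere. This law is invariant under orthogonal maps fixing $e$. Without changing the joint law, we can thus write $\theta^\perp=\|\theta^\perp\|\,h^\perp/\|h^\perp\|$, where $h\sim\cN(0,\Id_d)$ is independent of $(\mathcal O,\xi,\langle\theta,e\rangle)$. For $d=1$, we simply have $\theta^\perp=h^\perp=0$. By Lemma~\ref{lem:angle} and~\eqref{eq:norm}, with probability at least $1-\delta/4$,
\[
\Bigl\|\theta-Ae-\frac{\Delta\tau}Dh\Bigr\|\le|\langle\theta,e\rangle-A|+\tau|\langle h,e\rangle|+\Bigl|\|\theta^\perp\|-\frac{\Delta\tau}D\|h^\perp\|\Bigr|\le C\tau\sqrt L .
\]
On this event, $v_F+\xi-\pi_1\theta$ is within $C\pi_1\tau\sqrt L\le C\eta_2$ of
\[
(v_F-\pi_1Ae)+\Bigl(\xi-\frac{\pi_1\Delta\tau}Dh\Bigr).
\]
The first term is a function of $\mathcal O$ and has norm $\|z_F-o_2\|$. The second is independent of $\mathcal O$ and has law $\cN(0,\frac{B_2^2}d\Id)$, where $B_2^2/d\le1/n_2$ by~\eqref{eq:tau}. Applying~\eqref{eq:norm} conditionally on $\mathcal O$, with failure probability $\delta/8$, proves the claim for $i=2$. The case $i=1$ is the same with $-\pi_1$ replaced by $\pi_2$, using $\pi_2^2\tau^2\le1/n_1$ and $B_1^2/d\le1/n_1$.

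Any two pairs at distance $\Delta$ differ by a rigid motion. For an invariant rule, the probability of the stated event is therefore the same for all pairs, and equals its average under the prior.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
By Lemmas~\ref{lem:angle} and~\ref{lem:outer}, for every pair we have $\dist(z_F,\cD_f)\le C\eta_2$ with probability at least $1-\delta/2$. Let $z$ be a point of $\cD_f$ nearest to $z_F$. Since $R_1$ and $R_2$ are $1$-Lipschitz, Lemma~\ref{lem:pyth} shows that~\eqref{eq:approx} holds with probability at least $1-\delta$ under the prior. It therefore does so for at least one pair, and for every pair if the rule is invariant.
\end{proof}

\subsection{Random and Score-Based Removal}

\begin{proof}[Proof of Proposition~\ref{prop:base}]
(i) Treat $e$ as fixed and let $g=Xe$. For both rules, $F$ is determined by $g-\bar g\mathbf 1$ and independent randomness. Hence $u_F^\perp$ is an isotropic Gaussian vector in $e^\perp$ with coordinate variance $b_j^2/d$, and its norm is within $C\eta_2$ of $b_j$ with probability at least $1-\delta/4$. For random removal, $\langle u_F,e\rangle\sim\cN(0,b_j^2/d)$. For likelihood-ratio removal, $\langle u_F,e\rangle=S_j(g)/(n-j)$, which is $\nu$-Lipschitz and has mean within $1/n_2$ of $r_j$. Concentration and Lemma~\ref{lem:angle} thus place $z_F$ within $C\eta_2$ of the stated points. Both rules are invariant, so Lemma~\ref{lem:pyth} applies.

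(ii) Take $\mu_2=0$ and $\mu_1=\Delta u$ with $\|u\|=1$. Let $\mathbb B_t$ be the centered ball with $p_1(\mathbb B_t)=q$. We have $\hat\mu_2\to0$, and $p_1(\mathbb B_t)$ is continuous and strictly increasing in $t$. So, for each small $\gamma>0$, with probability tending to one the rule keeps every unwanted sample in $\mathbb B_{t-\gamma}$ and none outside $\mathbb B_{t+\gamma}$. By the law of large numbers and symmetry, $\hat\mu_F\to H(t)u/(q+c)$ in probability, where
\[
H(t)=\int_{\mathbb B_t}\langle x,u\rangle\,dp_1(x)=\frac{e^{-\kappa}}{(2\pi)^{d/2}}\int_{\mathbb B_t}\langle x,u\rangle\sinh\bigl(\Delta\langle x,u\rangle\bigr)e^{-\|x\|^2/2}\,dx .
\]
The function $H$ is positive and increases to $\Delta$. As $t\to0$, we have $H(t)\asymp t^{d+2}$ and $q\asymp t^d$. Hence $H(t)\asymp q^{1+2/d}$ uniformly over $q\in(0,1)$. The limiting divergence is $H(t)^2/(2(q+c)^2)$, which proves the claim.
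\end{proof}

\subsection{Targeted Removal}

\begin{lemma}[Rounding]
\label{lem:round}
For any data in $\R^d$, any target $m$ and any $j\le f$, the output $F$ of Steps 2--4 satisfies
\[
\|\hat\mu_F-m\|^2\le\min_{w\in W_j}\|\hat\mu(w)-m\|^2+\frac{\diam^2}2\min\Bigl\{\nu^2,\frac{d+1}{4n_2^2}\Bigr\}.
\]
\end{lemma}

\begin{proof}
The projection of $m$ on the convex set $\hat\mu(W_j)$ is unique. The minimizers in Step 2 therefore form the intersection of the cube with $d+1$ affine equations. The lexicographically smallest one is a vertex of this polytope, so it has at most $d+1$ fractional coordinates. Using also $\sum_iw_i^2\ge j^2/n_1$, we get
\[
\sum_iw_i(1-w_i)\le\min\Bigl\{\frac{j(n_1-j)}{n_1},\frac{d+1}4\Bigr\}.
\]
By~\eqref{eq:nu} and $n-j\ge n_2$, the initial value of $\Psi$ is at most the claimed bound.

Since $\sum_iw_i$ is an integer, there is never exactly one fractional coordinate. Along a transfer between coordinates $i$ and $l$, the function $\Psi$ is quadratic with leading coefficient $(\|x_i-x_l\|^2-\diam^2)/(n-j)^2\le0$. It is thus concave, and moving to the better endpoint does not increase it. Each move makes a further coordinate integral. At the end, $\Psi(w)=\|\hat\mu(w)-m\|^2$, and Step 4 can only decrease this value.
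\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Put $\ell=2\sqrt{\ln(2n_1/\delta)}$ and
\begin{equation}
\label{eq:rho}
\rho\coloneqq\zeta\sqrt{d/n}=(\sqrt d+\ell)\min\Bigl\{\nu,\frac{\sqrt{d+1}}{2n_2}\Bigr\}.
\end{equation}
By concentration and a union bound over pairs, $\diam\le\sqrt2(\sqrt d+\ell)$ with probability at least $1-\delta/8$. The last term in Lemma~\ref{lem:round} is then at most $\rho^2$.

Let $t=\pi_1A+\lambda$, and let $j$ attain the minimum in~\eqref{eq:G}. We work on the event above, intersected with those of Lemma~\ref{lem:angle}, of Lemma~\ref{lem:pyth}, and of Lemma~\ref{lem:inner} applied conditionally on $e$ with $y=(t-a_j)e$.

The map $x\mapsto(x-s^2/x)_+$ is $2$-Lipschitz on $(0,\infty)$ and sends $D$ to $A$. Hence
\[
\|m-\hat\mu_\emptyset-te\|=\pi_1|\hat A-A|\le C\eta_2 .
\]
By Lemmas~\ref{lem:angle} and~\ref{lem:inner}, the point $te$ is within $G_\lambda+C\eta_2$ of $\conv\{v_{F'}:|F'|=j\}$. It follows that $\min_{W_j}\|\hat\mu(w)-m\|\le G_\lambda+C\eta_2$. Lemma~\ref{lem:round} now gives, for the output $F$,
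\begin{equation}
\label{eq:hit}
\|z_F-(t,0)\|=\|v_F-te\|\le\tilde G_\lambda+C\eta_2 .
\end{equation}

\paragraph{Preservation bound.} The point $(t,0)$ is at distance $\lambda$ from $o_2$. By~\eqref{eq:hit}, $\|z_F-o_2\|\le\lambda+\tilde G_\lambda+C\eta_2$, and Lemma~\ref{lem:pyth} gives the bound.

\paragraph{Removal bound.} The point $(t,0)$ is at distance $A+\lambda$ from $o_1$. By~\eqref{eq:hit}, $\|z_F-o_1\|\ge(A+\lambda-\tilde G_\lambda)_+-C\eta_2$, and Lemma~\ref{lem:pyth} again applies.

\paragraph{Simplified bound.} The first inequality in~\eqref{eq:simple} is the triangle inequality. For the second, we use $(\tilde G_0^2+B_2^2)^{1/2}\le G_0+\rho+B_2$. By~\eqref{eq:decomp} and $A\le\Delta\le D$,
\[
\Bigl|\pi_1A-a_f-\frac{n_1-f}{n-f}\Delta\Bigr|\le\pi_1(D-A)\le\pi_1s\le\sqrt{d/n_2}.
\]
Also $b_f$ and $B_2$ are at most $\sqrt{d/n_2}$. Taking $j=f$ in~\eqref{eq:G} gives $G_0\le(\frac{n_1-f}{n-f}\Delta-r_f)_++2\sqrt{d/n_2}$. Finally, $\ell\le2\sqrt L+2\sqrt{\ln n_1}$, so
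\[
\rho\le(\sqrt d+2\sqrt L)\,\nu+\frac{\sqrt{(d+1)\ln n_1}}{n_2}\le C\sqrt{\frac{d+L}{n_2}}
\]
when $\ln n_1\le n_2$.
\end{proof}

\subsection{Optimality and Sample Complexity}

\begin{lemma}
\label{lem:dominate}
For every $z\in\cD_f$ there is $\lambda\ge0$ such that, with probability at least $1-\delta$, Targeted Removal satisfies
\[
\|\hat\mu_F-\mu_1\|\ge(1-4\sqrt\zeta)R_1(z)-C\eta_1,\qquad\|\hat\mu_F-\mu_2\|\le(1+2\zeta)R_2(z)+C\eta_2 .
\]
\end{lemma}

\begin{proof}
Let $z$ lie in the $j$-th disc. Lemma~\ref{lem:order} gives $b_j^2\le r_jd/n_2$. Combining this with~\eqref{eq:nu} and~\eqref{eq:rho},
\begin{equation}
\label{eq:sag}
\sqrt{r_j^2+b_j^2}-r_j\le\min\Bigl\{b_j,\frac d{2n_2}\Bigr\}\le\rho .
\end{equation}
Define
\[
t=\min\{\pi_1A+\|z-o_2\|,\ a_j+r_j\},\qquad z'=(t,0),\qquad\lambda=(t-\pi_1A)_+ .
\]
The first coordinate of $z$ is at most $t$. Together with the definition of $t$, this gives $|t-a_j|\le r_j$ and $\|z'-o_2\|\le\|z-o_2\|$. By~\eqref{eq:sag}, $\dist(z',\cD_f)\le\rho$, so $\tilde G_\lambda\le G_\lambda+\rho\le(\pi_1A-t)_++2\rho$. Therefore
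\[
\lambda+\tilde G_\lambda\le\|z'-o_2\|+2\rho,\qquad A+\lambda-\tilde G_\lambda\ge\|z'-o_1\|-2\rho .
\]
Since $\rho\le\zeta R_i$ everywhere, Theorem~\ref{th:upper} yields the claimed preservation bound, as well as
\[
\|\hat\mu_F-\mu_1\|\ge(1-2\zeta)R_1(z')-C\eta_1 .
\]
It remains to compare $R_1(z')$ with $R_1(z)$. We may assume $\zeta\le1/16$, as the removal bound is otherwise trivial. If $t=\pi_1A+\|z-o_2\|$, then $\|z-o_1\|\le A+\|z-o_2\|=\|z'-o_1\|$. If $t=a_j+r_j$, then $\|z-o_1\|\le\|z'-o_1\|+b_j$ and $r_j\le t\le R_1(z')$, so~\eqref{eq:sag} gives
\[
b_j^2\le2\rho r_j+\rho^2\le3\zeta R_1(z')^2 .
\]
In both cases $R_1(z)\le(1+\sqrt{3\zeta})R_1(z')$. We conclude using $(1-2\zeta)/(1+\sqrt{3\zeta})\ge1-4\sqrt\zeta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Part (i) follows from Theorem~\ref{th:upper} and $d/n\le B_2^2$.

For (ii) and (iii), consider the pair that Theorem~\ref{th:lower} provides for the given rule. The event in that theorem intersects the event that the rule succeeds. Hence there is a point $z\in\cD_f$ with $\sqrt{\alpha(z)}\ge\sqrt\alpha-C\eta_1$ and $\sqrt{\varepsilon(z)}\le\sqrt\varepsilon+C\eta_2$. Lemma~\ref{lem:dominate} applied to $z$ proves (ii). If $z$ lies in the $j$-th disc, then
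\[
|R_i(z)-R_i(a_j,b_j)|\le r_j\le\frac{n_1}{n_2}\le\frac{n_1}{n_2}\sqrt{\frac nd}\,R_i(z),
\]
and Proposition~\ref{prop:base}(i) proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
Take $\delta=1/n$. Then $\eta_i$, $\zeta$, $s$, $B_i$ and $\max_jb_j$ tend to zero, while $A,D\to\Delta$.

\paragraph{Sufficiency.} The assumption on $(\alpha,\varepsilon)$ gives $-\sqrt{2\varepsilon}<\Lambda^\star$. The function $\Lambda$ is continuous, positive at $0$, and takes a value below $\Lambda^\star$ on $[0,\beta]$. So there is $t\in[0,\beta]$ with $-\sqrt{2\varepsilon}<\Lambda(t)<\Lambda^\star$. Let $j=\min\{f,\lfloor tn_1\rfloor\}$ and $z=(a_j+r_j,b_j)\in\cD_f$. The identity in~\eqref{eq:decomp} gives $\pi_1A-a_j-r_j\to\Lambda(t)$. Thus
\[
R_2(z)\to|\Lambda(t)|<\sqrt{2\varepsilon},\qquad R_1(z)\to\Delta-\Lambda(t)>\sqrt{2\alpha},
\]
and Lemma~\ref{lem:dominate} concludes.

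\paragraph{Necessity.} For $|F|=j$, we have $\hat\mu_F=\frac{(n_1-j)\hat\mu_1+n_2\hat\mu_2}{n-j}+u_F$. By Lemma~\ref{lem:outer} and~\eqref{eq:norm}, with probability tending to one and uniformly over $F$,
\[
\Bigl\|\hat\mu_F-\frac{(n_1-j)\mu_1+n_2\mu_2}{n-j}\Bigr\|\le r_j+o(1).
\]
Hence both $\|\hat\mu_F-\mu_2\|$ and $\Delta-\|\hat\mu_F-\mu_1\|$ are at least $\Lambda(j/n_1)-o(1)$. For large $n$, both exceed $\Lambda^\star$ for all $j\le f$, so one of the two constraints fails.
\end{proof}

\subsection{Exponential Families}

\begin{proof}[Proof of Theorem~\ref{th:exp}]
Here $\mu_2=\E_{p_2}T$ and $T_i=T(x_i)$, and $\hat\mu_2$, $\hat\mu_F$, $\hat\mu(w)$ denote averages of $T$. Let $J(u)$ be the function minimized in the definition of $q^\star$.

For a unit vector $u$, the variable $\langle u,T-\mu_2\rangle$ has mean zero under $p_2$ and is nonconstant by minimality. It is therefore positive with positive probability under $p_2$, and also under the equivalent measure $p_1$. By compactness of the sphere, there is $c_0>0$ such that
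\[
J(u)\ge\E_{p_1}\langle u,T-\mu_2\rangle_+\ge c_0\|u\|\qquad\text{for all }u.
\]
Since $J$ is continuous and $J(0)=1$, it attains its minimum at some $u^\star$, and $q^\star>0$.

\paragraph{Sufficiency.} Let $J_n(u)=\frac1{n_1}\sum_i(1+\langle u,T_i-\hat\mu_2\rangle)_+$. Linear programming duality gives
\[
n_1\min_uJ_n(u)=\max\Bigl\{\sum_ik_i:\ k\in[0,1]^{n_1},\ \sum_ik_i(T_i-\hat\mu_2)=0\Bigr\}.
\]
Realize the samples as initial segments of two infinite sequences. By the law of large numbers and convexity, almost surely $J_n\to J$ uniformly on compact sets. Eventually $J_n>1=J_n(0)$ on the sphere of radius $2/c_0$, so the minimum of $J_n$ is attained inside it. Hence $\min J_n\to q^\star>1-\beta$.

Scaling down an optimal $k$, we obtain for large $n$ a feasible $k$ with $\sum_ik_i=n_1-f$. Then $w=\mathbf 1-k$ lies in $W_f$ and $\hat\mu(w)=\hat\mu_2$. By regularity, $\|T\|$ has an exponential moment under $p_1$, so $\diam=O_P(\ln n)$. Lemma~\ref{lem:round} gives $\|\hat\mu_F-\hat\mu_2\|=O_P(\ln n/n)$, and thus $\|\hat\mu_F-\mu_2\|=O_P(n^{-1/2})$. Near $\mu_2$, the MLE exists and both divergences are smooth functions of its mean parameter $\hat\mu_F$. As $\KL(p_2\|p)$ attains its minimum value $0$ at $\mu_2$, part (i) follows.

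\paragraph{Necessity.} Here $q^\star<1-\beta\le1$, so $u^\star\ne0$. For every $F$ with $|F|\le f$,
\[
n_1-f+\Bigl\langle u^\star,\sum_{i\notin F}(T_i-\mu_2)\Bigr\rangle\le\sum_{i=1}^{n_1}\bigl(1+\langle u^\star,T_i-\mu_2\rangle\bigr)_+=n_1\bigl(q^\star+o_P(1)\bigr).
\]
Since $\hat\mu_2\to\mu_2$ and $n-|F|\le n$, we get, uniformly over such $F$,
\[
\|\hat\mu_F-\mu_2\|\ge\frac{1-\beta-q^\star}{(1+c)\|u^\star\|}-o_P(1).
\]
The mean parameter is continuous in the natural parameter, so the natural parameter of any resulting MLE stays outside a fixed neighborhood of that of $p_2$. The divergence $\KL(p_2\|p)$ is strictly convex in the natural parameter and vanishes only at $p_2$. It is therefore at least some $\varepsilon_0>0$ outside this neighborhood, which proves (ii).
\end{proof}

\end{document}
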